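# ES-LMPC: Exact Iterative Improvement from Finitely Many Simulations for Stochastic Nonlinear Systems with Bounded Cost-to-Go

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thananjeyan et al. proved that the expected cost of learning model predictive control (LMPC) from a fixed start state is non-increasing for stochastic nonlinear systems. Their theorem needs exact value functions and exact optimization, and its limit can be suboptimal. We prove the same inequality, with no error term or failure probability and at every state of a fixed safe set, for a controller that computes each input from a finite expected number of simulations. We assume known bounds on the stage cost and on the cost-to-go of a safe, possibly randomized, nominal policy. The dynamics need only be measurable. The cost converges to the optimum over controllers that are absolutely continuous with respect to the nominal policy. If that policy selects an optimal input with probability at least a known $p>0$, convergence is geometric. With a suitable planning horizon, normalized accuracy $\alpha$ then takes $(4/\alpha)^{O(D\log(e/p))}$ expected simulations in any state dimension, where $D$ is the cost bound divided by the smallest stage cost outside the goal. This order of the exponent is optimal, even among simulation-based controllers with no improvement guarantee.

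## 1 Introduction

LMPC improves a controller by planning over a short horizon, with the cost-to-go of earlier controllers as the terminal cost [2, 3]. For stochastic nonlinear systems, the basic guarantee is the Iterative Improvement theorem of ABC-LMPC [1, Theorem 1]: from a fixed start state, the expected cost does not increase between iterations, and therefore converges.

That theorem leaves two gaps. First, it concerns a controller that evaluates expectations and minimizes over feedback policies exactly. The implementation in [1] uses samples and is not covered. Second, it does not identify the limit or bound the speed of convergence.

A larger fixed sample does not close the first gap. We exhibit a family of systems on which a rule with a fixed simulation budget either never improves on the nominal policy or is sometimes strictly worse.

We address both gaps with Exact-Sampling LMPC (ES-LMPC). It replaces each minimization in the planning problem by a reweighting whose value is a shifted harmonic mean. Successive weights are related by a rational map. This allows the resulting policy to be sampled exactly, from a random number of simulations, without ever computing a value function.

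For a fixed safe set and known cost bounds, our contributions are:

1. exact iterative improvement at all safe start states, for a controller with finite expected simulation cost;
2. convergence to the optimum over the inputs available to the nominal policy, at a geometric rate under a coverage condition;
3. upper and lower bounds on the simulation cost whose exponents match up to a constant factor, for a nominal policy that is uniform on finitely many inputs;
4. proofs that simulation-based exact improvement requires a randomized nominal policy, a known cost bound and a random sample size.

## 2 Related Work

**Learning Model Predictive Control:** Rosolia and Borrelli introduced LMPC [2] and a sample-based version for uncertain linear systems [3]. The closest work is ABC-LMPC [1], from which we take the problem and the use of the previous cost-to-go as a terminal cost. Optimality of fixed points is known for deterministic linear systems under a constraint qualification [4]. SIT-LMPC [5] combines stochastic nonlinear LMPC with a path-integral planner and demonstrates improvement experimentally. MM-LMPC [6] competes with the best of finitely many motion modes of a deterministic system.

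**Policy Improvement:** Guarantees based on estimated values typically allow a failure probability [7] or an additive error [8]. Improvement by reweighting and Jensen's inequality appears in [9]. Our convergence proof adapts the log-likelihood potential of [10]. It also borrows the interleaving of policy and value updates from [11] and geometrically growing steps from [12]; see [13] for multi-step lookahead. In the last three works, sampled values enter as error terms. Our update is chosen so that sampling introduces no error.

**Planning with a Simulator:** Sparse sampling [14] has dimension-free, quasi-polynomial cost in discounted problems, and our lower bound adapts its hidden-path argument. Polynomial cost is known for estimating entropy-regularized values [15] and for solving discounted Bellman equations with finitely many actions [16]. Under additional conditions on the transition law, the exponent for value estimation can be two [17]. Dimension-free polynomial planning is therefore not new in itself. Our result combines an order-optimal exponent with exactly monotone closed-loop costs in an undiscounted problem.

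**Exact Simulation:** Bernoulli factories turn coins of unknown bias into coins whose bias is a prescribed function of it [18, 19, 20]. The idea of using them to preserve an exact inequality that estimation would destroy comes from Dughmi et al. [21], who applied it to incentive constraints.

## 3 Problem Statement

Consider the system
$$x_{t+1}=f(x_t,u_t,w_t),$$
with i.i.d. disturbances $w_t\in\mathcal W$, constraints $x_t\in\mathcal X$ and $u_t\in\mathcal U$, and a goal set $\mathcal G$. All spaces are Euclidean, and all sets and maps are Borel.

A *policy* is a probability kernel $\pi(du\mid x)$. A *controller* may also depend on the history. We write
$$J^\pi(x)=\mathbb E^\pi_x\sum_{t\ge0}C(x_t,u_t),\qquad PV(x,u)=\mathbb E\,V(f(x,u,w)),\qquad \pi q(x)=\int q(x,u)\,\pi(du\mid x).$$
The first time at which $x_t\in\mathcal G$ is denoted by $\tau$. Logarithms are natural, and $c$ denotes an absolute constant that may change between occurrences.

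**Assumption 1. Costs:** $C=0$ on $\mathcal G$. Outside $\mathcal G$, $\epsilon\le C\le B$ for known constants $0<\epsilon\le B$.

**Assumption 2. Safe Nominal Policy:** There are a set $\mathcal S$ with $\mathcal G\subseteq\mathcal S\subseteq\mathcal X$ and a policy $\pi^0$ that selects only safe inputs on $\mathcal S$. An input $u\in\mathcal U$ is *safe* at $x$ if $f(x,u,\mathcal W)\subseteq\mathcal S$ and, when $x\in\mathcal G$, also $f(x,u,\mathcal W)\subseteq\mathcal G$.

**Assumption 3. Bounded Cost-to-Go:** $J^{\pi^0}\le B$ on $\mathcal S$.

These are the assumptions of [1], with a uniform bound $B$ added and with randomized policies allowed. We set $D=B/\epsilon$. Since $\epsilon\,\mathbb E\tau\le J^\pi$, a controller of cost at most $B$ has $\mathbb E\tau\le D$.

**Definition 1. Optimal Cost:** A controller is *admissible* if the conditional law of each $u_t$ is absolutely continuous with respect to $\pi^0(\cdot\mid x_t)$. For $x\in\mathcal S$, let $J^*(x)$ be the infimum of the costs of admissible controllers.

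If $\mathcal U$ is finite and $\pi^0$ gives positive probability to every safe input, then $J^*$ is the optimum over all controllers that use safe inputs. Section 5.2 builds such a $\pi^0$ from a deterministic nominal policy.

**Definition 2. Coverage Pair:** A pair $(p,\xi)\in(0,1]\times[0,B]$ is a *coverage pair* if some policy $\mu$ satisfies
$$\mu(\cdot\mid x)\le\pi^0(\cdot\mid x)/p\quad\text{and}\quad J^\mu(x)\le J^*(x)+\xi\qquad\text{for all }x\in\mathcal S.$$

Taking $\mu=\pi^0$ shows that $(1,B)$ is always a coverage pair. A better pair is needed only for a rate of convergence.

The algorithm accesses the problem through *calls*. A call draws an input from $\pi^0(\cdot\mid x)$, draws a successor $f(x,u,w)$ with a fresh disturbance, evaluates $C(x,u)$, or tests whether $x\in\mathcal G$. We allow exact real arithmetic and auxiliary random numbers.

## 4 Preliminaries

### 4.1 Iterative Improvement in ABC-LMPC

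At each state, ABC-LMPC minimizes the expected cost of $H$ steps plus a terminal cost, and applies the first input of the plan. The terminal cost at a state is the least cost-to-go among earlier controllers whose reachable sets contain it. Theorem 1 of [1] gives $J^{\pi^{j+1}}(x_0)\le J^{\pi^j}(x_0)$ when both iterations start at $x_0$.

The limit can be far from optimal even within the initial safe set. Take unit stage costs and $L>H+1$. From $x_0$, one route reaches the goal in $L$ steps and another reaches a state $y$ in $H$ steps. From $y$, one input leads to the goal and the other enters a detour of length $2L$.

A nominal policy that chooses uniformly has cost $L+1$ at $y$. Started at $x_0$, the planner therefore takes the first route and never revises the value at $y$. Its cost remains $L$, whereas the optimum is $H+1$.

### 4.2 Coins and Samplers

**Definition 3. Coins and Samplers:** A *$q$-coin* returns $1$ with probability $q$ and $0$ otherwise. An *$r$-sampler for $y$* returns a random number in $[-r,r]$ with mean exactly $y$. Both must terminate almost surely, and repeated uses are independent.

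Sums and products of independent samplers are samplers for the corresponding sums and products. Running a sampler for $V$ at a simulated successor gives a sampler for $PV$. These operations can enlarge the range. To reduce it again we use the following published result.

**Linear Factory (Huber [20]):** Given $M>1$ and $\eta\in(0,1)$, there is an algorithm that turns a $q$-coin into an $Mq$-coin for every $q$ with $Mq\le1-\eta$. It uses at most $9.5M/\eta$ flips in expectation.

The next lemma collects standard consequences, in the style of [19].

**Lemma 1. Sampler Arithmetic:** Suppose an $r$-sampler for $y$ is given.

- (a) If $|y|\le a$ for a known $a>0$, one obtains a $2a$-sampler for $y$ with at most $c(1+r/a)^2$ expected uses.
- (b) If $|y|\le1/4$, one obtains a $2$-sampler for $1/(1-y)$ with at most $c(1+r)^2$ expected uses.
- (c) If $|y-1|\le1/2$, one obtains a $(y/2)$-coin with at most $c(1+r)^2$ expected uses.

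## 5 Controller Design

This section defines the policies. Section 7 shows how to draw inputs from them.

### 5.1 Planning by Harmonic Reweighting

Fix a planning horizon $H\ge1$ and a coverage pair $(p,\xi)$. Set
$$\ell=1+\log\frac1p,\qquad \theta=\frac1{110D\ell},\qquad \lambda_n=40\max\{B(1+\theta)^{-n},\,\xi\}. \tag{5.1}$$
Starting from $\kappa_0=\pi^0$ and $V_0=J^{\pi^0}$, define for $n\ge0$
$$A_n=C+PV_n-V_n,\qquad h_n=\frac{\lambda_n}{\lambda_n+A_n},\qquad Z_n=\kappa_nh_n, \tag{5.2}$$
$$\kappa_{n+1}(du\mid x)=\frac{h_n(x,u)}{Z_n(x)}\,\kappa_n(du\mid x),\qquad
V_{n+1}=\begin{cases}J^{\kappa_{n+1}}&\text{if $H$ divides $n+1$,}\\ \kappa_{n+1}(C+PV_n)&\text{otherwise.}\end{cases} \tag{5.3}$$
Where $A_n<-\lambda_n/10$, set $h_n=1$ instead. Lemma 3 shows that this affects only a null set of inputs.

The policy of iteration $j$ is
$$\pi^j=\kappa_{jH}.$$
Thus iteration $j+1$ builds the $H$-step plan $(\kappa_{jH+H},\dots,\kappa_{jH+1})$ backwards from the terminal cost $J^{\pi^j}$. It applies the first policy of that plan at every time step.

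### 5.2 Deterministic Nominal Policies

Reweighting cannot introduce inputs that $\pi^0$ never uses. A deterministic nominal policy can be randomized once, at an arbitrarily small price, provided safe inputs can be sampled.

**Lemma 2. Initial Randomization:** Suppose a policy $\beta$ satisfies Assumptions 1–3. Let $\nu$ be any policy that selects safe inputs, and let $\zeta\in(0,1]$. Then
$$\pi^0=\Big(1-\frac{\zeta}{4D}\Big)\beta+\frac{\zeta}{4D}\,\nu$$
satisfies $J^{\pi^0}\le(1+\zeta)J^\beta$ on $\mathcal S$. In particular, it satisfies Assumptions 1–3 with $2B$ in place of $B$.

## 6 Properties of ES-LMPC

Assumptions 1–3 hold throughout this section. All proofs are in Appendix A. Define
$$g_n=1-\frac1{Z_n},\qquad d_n=\frac{V_n-V_{n+1}}{\lambda_n}.$$

**Lemma 3. Feasibility and Descent:** For every $n$, the following hold on $\mathcal S$.

- (i) The policy $\kappa_n$ is admissible, $V_n\le B$ is the cost of an admissible controller, and $\kappa_nA_n\le0$.
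- (ii) $V_n-J^*\le\lambda_n/10$.
- (iii) For each $x$, we have $A_n(x,u)\ge-\lambda_n/10$ for $\pi^0(\cdot\mid x)$-almost every $u$. Moreover $1\le Z_n\le10/9$ and $0\le g_n\le d_n\le1/10$.
- (iv) If $H$ divides $n+1$, then $d_n(x)=\mathbb E_x^{\kappa_{n+1}}\sum_{t<\tau}g_n(x_t)$. Otherwise $d_n=g_n$.

**Theorem 1. Exact Iterative Improvement:** Let Assumptions 1–3 hold, let $H\ge1$, and run ES-LMPC with any coverage pair $(p,\xi)$, for example $(1,B)$. Then, for every $x\in\mathcal S$:

- (a) Every $\pi^j$ robustly satisfies the constraints and reaches $\mathcal G$ almost surely, and
$$J^{\pi^{j+1}}(x)\le J^{\pi^j}(x)\qquad\text{for all }j\ge0.$$
- (b) $J^{\pi^j}(x)\to J^*(x)$ as $j\to\infty$.
- (c) For all $j\ge0$,
$$J^{\pi^j}(x)-J^*(x)\le4\max\Big\{B\exp\Big(-\frac{jH}{111\,D\log(e/p)}\Big),\ \xi\Big\}.$$
- (d) For $j\ge1$, an input with law exactly $\pi^j(\cdot\mid x)$ can be drawn with at most $(c^HD^3)^j$ calls in expectation.

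By (d), $J^{\pi^j}$ is the expected cost of the implemented controller, with its simulation randomness included. Part (a) is a deterministic inequality that holds at all states simultaneously. Start states may therefore be changed arbitrarily within $\mathcal S$, even in response to earlier runs.

By (b), $J^*$ is Borel, so we may define $Q^*=C+PJ^*$.

**Lemma 4. Sufficient Coverage:** Let $0\le s\le\epsilon/2$. If
$$\pi^0\big(\{u:Q^*(x,u)\le J^*(x)+s\}\mid x\big)\ge p\qquad\text{for all }x\in\mathcal S,$$
then $(p,2Ds)$ is a coverage pair. In particular, $(p,0)$ is a coverage pair if each $\pi^0(\cdot\mid x)$ is purely atomic with all atoms of mass at least $p$.

**Corollary 1. Simulation Cost:** Let $\alpha\in(0,1)$, let $(p,\xi)$ be a coverage pair with $\xi\le\alpha B/4$, and let $\log D\le H\le D$. Put $j=\lceil111D\ell\log(4/\alpha)/H\rceil$. Then $J^{\pi^j}\le J^*+\alpha B$ on $\mathcal S$, and a run of $\pi^j$ to the goal makes at most
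$$(4/\alpha)^{cD\log(e/p)}$$
calls in expectation.

This bound does not involve the state dimension or the regularity of $f$. It also applies to continuous inputs. For instance, suppose $\pi^0$ gives the $s$-optimal inputs mass at least a fixed multiple of $s^m$. Lemma 4 then gives $\ell=O(m\log(1/\alpha))$ as $\alpha\to0$, and the cost is quasi-polynomial in $1/\alpha$.

## 7 Sample-Based Implementation

### 7.1 Sampling a Value Function

The total cost of a rollout is unbiased but may be unbounded, so it is not a sampler in the sense of Definition 3. The next lemma supplies one.

**Lemma 5. Value Sampler:** Let $\kappa$ be an admissible policy with $\mathbb E_x^\kappa\tau\le D$ on $\mathcal S$. Let $g\ge0$ have a $3$-sampler at every state, and suppose that
$$\Gamma(x):=\mathbb E_x^\kappa\sum_{t<\tau}g(x_t)\le1\qquad\text{on }\mathcal S.$$
Then $\Gamma(x)$ has a $2$-sampler. Its expected total number of calls, draws from $\kappa$ and uses of the sampler for $g$ is at most $cD^3$.

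### 7.2 Sampling an Input

When $\lambda_n$ is small, resolving $A_n$ from scratch at that scale is expensive. We instead obtain each weight from its predecessor.

Call $(x,u)$ *regular* if $x\in\mathcal S$, the input $u$ is safe, and $A_n(x,u)\ge-\lambda_n/10$ for all $n$. Put $\rho_n=\lambda_{n+1}/\lambda_n$. Since $A_{n+1}=A_n+\lambda_n(d_n-Pd_n)$, at regular pairs we have
$$h_{n+1}=m_nh_n,\qquad m_n=\frac{\rho_n}{1-y_n},\qquad y_n=(1-\rho_n-d_n+Pd_n)\,h_n. \tag{7.1}$$
Every quantity in (7.1) is bounded by an absolute constant, however small $\lambda_n$ is.

We define four procedures. $\mathrm{Draw}_n$ draws from $\kappa_n$, and $\mathrm{Coin}_n$ is an $(h_n/2)$-coin. $\mathrm{Gain}_n$ and $\mathrm{Drop}_n$ are $3$-samplers for $g_n$ and $d_n$. Every use has fresh randomness.

1. **$\mathrm{Draw}_0$ and $\mathrm{Coin}_0$.** The first calls $\pi^0$. For the second, Lemma 5 with $g=\pi^0C/B$ gives a sampler for $V_0/B$, and hence one for $-A_0/\lambda_0$. Apply Lemma 1(b) and then Lemma 1(c).
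2. **$\mathrm{Draw}_{n+1}(x)$.** Repeat $u\leftarrow\mathrm{Draw}_n(x)$ until $\mathrm{Coin}_n(x,u)=1$. Return $u$.
3. **$\mathrm{Gain}_n(x)$.** With $u\leftarrow\mathrm{Draw}_n(x)$, the number $1-2\,\mathrm{Coin}_n(x,u)$ is a $1$-sampler for $1-Z_n(x)$. Apply Lemma 1(b), and return one minus the output.
4. **$\mathrm{Drop}_n(x)$.** If $H$ divides $n+1$, apply Lemma 5 to $\mathrm{Draw}_{n+1}$ and $\mathrm{Gain}_n$. Otherwise return $\mathrm{Gain}_n(x)$.
5. **$\mathrm{Coin}_{n+1}(x,u)$.** With a simulated successor $x'$, the product
$$\big(1-\rho_n-\mathrm{Drop}_n(x)+\mathrm{Drop}_n(x')\big)\cdot2\,\mathrm{Coin}_n(x,u)$$
is a sampler for $y_n$. Lemma 1(b), multiplication by $\rho_n$ and Lemma 1(c) give an $(m_n/2)$-coin. Its product with $\mathrm{Coin}_n(x,u)$ is an $(h_{n+1}/4)$-coin. Apply the linear factory with $M=2$ and $\eta=4/9$.

At iteration $j$, the controller applies $u_t=\mathrm{Draw}_{jH}(x_t)$. Every applied input was proposed by $\pi^0$ at the current state, so these procedures need no description of $\mathcal S$.

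## 8 Lower Bounds

For $p=1/K$, the next theorem matches the exponent in Corollary 1 up to a constant factor. It does not assume iterative improvement.

**Theorem 2. Optimality of the Exponent:** Let $K\ge2$, $D\ge10$ and $0<\alpha\le1/16$. There are a start state $x_0$ and a finite family of systems with $K$ inputs, uniform $\pi^0$ and $C=\mathbf 1\{x\notin\mathcal G\}$, satisfying Assumptions 1–3 with $B=D$, with the following property.

Suppose a controller learns about the system only through calls and its own trajectory, and has cost at most $J^*(x_0)+\alpha B$ on every member. Then, on some member, it makes at least $\alpha^{-(D\log K)/4}$ calls per run in expectation.

We next show why the remaining features of Theorem 1 are needed. Consider systems whose only decision is between two inputs at $x_0$. A *rule* makes this decision after almost surely finitely many calls. It is *harmless* on a family if its expected cost is at most that of the nominal policy on every member.

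**Proposition 1. Necessary Restrictions:** In each case below, there is a family on which every harmless rule has the same input law as the nominal policy, although on some members a strictly better choice exists.

- (i) Assumptions 1–3 hold with common constants, the nominal policy is deterministic, and the rule may use either input.
- (ii) The nominal policy is uniform, and Assumptions 1–3 hold for each member but with no common $B$.
- (iii) The nominal policy is uniform, Assumptions 1–3 hold with common constants, and the rule's number of calls is bounded by a constant.

## 9 Discussion and Future Work

Under a known uniform cost bound, the iterative improvement inequality of [1] can be kept exactly when expectations and optimization are replaced by finitely many simulations. It then holds on the whole safe set, and its limit is $J^*$.

The result concerns a modified controller, and its safe set is fixed in advance, whereas ABC-LMPC can enlarge its domain during learning. The simulation cost grows exponentially in $jH$ and the constants are large, so we make no claim of real-time practicality. Theorem 2 shows that a smaller order of exponent requires more structure in the dynamics. Natural next steps are to find the best constant in the exponent and to combine exact improvement with the regularity exploited in [17].

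## A Appendix

### A.1 Proofs of Controller Properties

*Proof of Lemma 2.* Put $V=J^\beta$. Every safe input has $C+PV\le2B$. Hence, outside $\mathcal G$,
$$\pi^0(C+PV)\le V+\frac{\zeta B}{2D}\le V+\frac\zeta2\,\pi^0C.$$
Thus $(1-\zeta/2)\pi^0C+\pi^0PV\le V$, and this also holds trivially on $\mathcal G$. Iterating and using $V\ge0$ gives $J^{\pi^0}\le V/(1-\zeta/2)\le(1+\zeta)V$. ∎

*Proof of Lemma 3.* Statements (i) and (ii) hold at $n=0$, since $\lambda_0=40B$. We proceed by induction in two steps.

**Step 1: (i) and (ii) at $n$ imply (iii) and (iv) at $n$, and (i) at $n+1$.**

Fix $x$. Suppose the set $\{u:C(x,u)+PV_n(x,u)<J^*(x)\}$ had positive $\pi^0(\cdot\mid x)$-measure. We could draw the first input from $\pi^0$ conditioned on this set and then follow the controller whose cost is $V_n$. This admissible controller would cost less than $J^*(x)$, which is impossible.

Therefore $A_n\ge J^*-V_n\ge-\lambda_n/10$ almost everywhere, and $0<h_n\le10/9$. Jensen's inequality gives
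$$Z_n\ge\frac1{1+\kappa_nA_n/\lambda_n}\ge1.$$
Thus $\kappa_{n+1}$ is well defined and admissible, and $0\le g_n\le1/10$.

Since $h_n(1+A_n/\lambda_n)=1$ almost everywhere, we have $\kappa_{n+1}(1+A_n/\lambda_n)=1/Z_n$. Equivalently,
$$\kappa_{n+1}(C+PV_n)=V_n-\lambda_ng_n. \tag{A.1}$$
Both $V_n$ and $g_n$ vanish on $\mathcal G$. Iterating (A.1) gives, for every $T$,
$$V_n(x)=\mathbb E_x^{\kappa_{n+1}}\Big[\sum_{t<T}\big(C(x_t,u_t)+\lambda_ng_n(x_t)\big)+V_n(x_T)\Big].$$
It follows that $J^{\kappa_{n+1}}\le B$ and $\mathbb E\tau\le D$. Since $\mathbb E V_n(x_T)\le B\Pr(\tau>T)\to0$, we obtain
$$V_n(x)-J^{\kappa_{n+1}}(x)=\lambda_n\,\mathbb E_x^{\kappa_{n+1}}\sum_{t<\tau}g_n(x_t). \tag{A.2}$$
Equations (A.1) and (A.2) give (iv), and hence $d_n\ge g_n\ge0$.

In both cases of (5.3), $V_{n+1}$ is the cost of an admissible controller. So $J^*\le V_{n+1}\le V_n$, and (ii) gives $d_n\le1/10$.

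Finally, if $H$ divides $n+1$, then $\kappa_{n+1}A_{n+1}=0$. Otherwise
$$\kappa_{n+1}(C+PV_{n+1})\le\kappa_{n+1}(C+PV_n)=V_{n+1}.$$

**Step 2: (i)–(iv) for all $n<N$ imply (ii) at $N$.**

Define the finite numbers
$$\Lambda=\sum_{n<N}\frac1{\lambda_n},\qquad E=\sup_{x\in\mathcal S}\sum_{n<N}\frac{V_n(x)-J^*(x)}{\lambda_n}.$$
By (5.1), $0\le1/\lambda_n-1/\lambda_{n-1}\le\theta/\lambda_n$. Summation by parts and $V_N\ge J^*$ give
$$\sum_{n<N}d_n=\frac{V_0-V_N}{\lambda_0}+\sum_{n=1}^{N-1}\Big(\frac1{\lambda_n}-\frac1{\lambda_{n-1}}\Big)(V_n-V_N)\le\frac1{10}+\theta E. \tag{A.3}$$

Let $\mu$ be the policy in Definition 2. The density of $\kappa_N$ with respect to $\pi^0$ is $\varphi_N=\prod_{n<N}h_n/Z_n$. By Jensen's inequality and $\mu\le\pi^0/p$,
$$\mu\log\varphi_N\le\log\mu\varphi_N\le\log(1/p).$$
Almost everywhere, $\log h_n\ge-A_n/\lambda_n$. Also $-\log Z_n=\log(1-g_n)\ge-2d_n$. Together with (A.3), these inequalities yield
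$$-\sum_{n<N}\frac{\mu A_n}{\lambda_n}\le\ell+2\theta E\qquad\text{on }\mathcal S. \tag{A.4}$$

Since $J^\mu\le2B$, we have $\mathbb E_x^\mu\tau\le2D$. Because $V_n$ is bounded and vanishes on $\mathcal G$, telescoping along a trajectory of $\mu$ gives
$$V_n(x)-J^\mu(x)=-\mathbb E_x^\mu\sum_{t<\tau}\mu A_n(x_t).$$
Divide by $\lambda_n$, sum over $n<N$, and use (A.4) and $J^\mu\le J^*+\xi$. The result is
$$E\le\xi\Lambda+2D(\ell+2\theta E).$$
As $4D\theta\le1/2$, it follows that $E\le2\xi\Lambda+4D\ell$. Since $V_N\le V_n$ for $n<N$,
$$V_N-J^*\le\frac E\Lambda\le2\xi+\frac{4D\ell}{\Lambda}. \tag{A.5}$$

There are three cases.

- If $(1+\theta)^N\le4$, then $\lambda_N/10\ge B$ and (ii) is immediate.
- If $B(1+\theta)^{-(N-1)}\le\xi$, then $\lambda_N=\lambda_{N-1}$, and (ii) follows from $V_N\le V_{N-1}$.
- Otherwise $\lambda_n=40B(1+\theta)^{-n}$ for all $n<N$, and
$$\Lambda=\frac{(1+\theta)^N-1}{40B\theta}\ge\frac{3(1+\theta)^N}{160B\theta}.$$
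The right side of (A.5) is then at most $2\xi+\frac{640}{330}B(1+\theta)^{-N}\le\lambda_N/10$.

This completes the induction. ∎

*Proof of Theorem 1(a)–(c).* By construction, $J^{\pi^j}=V_{jH}$. Lemma 3 shows that this sequence is non-increasing and bounded by $B$, so $\mathbb E\tau\le D$. Admissibility and Assumption 2 give robust constraint satisfaction. This proves (a).

Part (c) follows from Lemma 3(ii) and $\log(1+\theta)\ge\theta/(1+\theta)\ge1/(111D\ell)$.

If $\xi=0$, part (b) follows from (c). Suppose $\xi>0$, so that $\lambda_n$ is eventually a constant $\lambda>0$. Let $V=\lim_nV_n\ge J^*$. By bounded convergence, $A_n\to A:=C+PV-V$ pointwise. Also $d_n\to0$, and so $Z_n\to1$.

Fix $x$. For almost every $u$ with $A(x,u)<0$, the positive factors $h_n/Z_n$ converge to $\lambda/(\lambda+A)>1$. Hence $\varphi_N(x,u)\to\infty$ for these $u$. Since $\pi^0\varphi_N=1$, Fatou's lemma shows that they form a null set.

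Thus $V\le C+PV$ almost everywhere, at every state. For any admissible controller $\pi$ of finite cost, it follows that
$$V(x)\le\mathbb E_x^\pi\Big[\sum_{t<T}C(x_t,u_t)+V(x_T)\Big]\le J^\pi(x)+B\Pr(\tau>T).$$
Letting $T\to\infty$ gives $V\le J^*$, which proves (b). ∎

*Proof of Lemma 4.* Let $\mu$ be $\pi^0$ conditioned on the stated set, so that $\mu\le\pi^0/p$. On $\mathcal S$,
$$(1-s/\epsilon)\,\mu C+\mu PJ^*\le J^*.$$
Iterating gives $J^\mu\le J^*/(1-s/\epsilon)\le J^*+2Ds$.

In the atomic case there are finitely many atoms at each state. Conditioning on the first step shows that every admissible controller costs at least the minimum of $Q^*(x,u)$ over these atoms. Some atom therefore satisfies $Q^*(x,u)\le J^*(x)$, and the hypothesis holds with $s=0$. ∎

### A.2 Proofs for the Implementation

We repeatedly use the following form of Wald's identity. Suppose a procedure uses a subroutine $N$ times in expectation, and each use has conditional expected cost at most $T$ given the past. Then the expected total cost is at most $NT$. This holds because the decision to make a use precedes that use. The output and cost of a single use need not be independent.

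*Proof of Lemma 1.* (a) Rescale so that $a=1$. If $r\le2$, there is nothing to prove. Otherwise:

1. Draw an output $Y$ and flip a coin of bias $(r-Y)/(2r)$. This is an $(r-y)/(2r)$-coin.
2. Apply the linear factory with $M=2r/(r+2)$ and $\eta=1/(r+2)$, and complement the result. This is a $(2+y)/(r+2)$-coin.
3. Apply the factory with $M=(r+2)/4$ and $\eta=1/4$. This is a $(2+y)/4$-coin $X$.

Then $4X-2$ is a $2$-sampler for $y$. Each factory uses $O(r)$ flips in expectation.

(b) By (a), we may assume a $\tfrac12$-sampler, with independent outputs $Y_i$. Draw $N$ with $\Pr(N=k)=2^{-k-1}$ for $k\ge0$, and return $2\prod_{i=1}^N(2Y_i)$. This lies in $[-2,2]$ and has mean $\sum_{k\ge0}y^k$. Moreover $\mathbb EN=1$.

(c) Use (a) to obtain a $1$-sampler $Y$ for $y-1$, and flip a coin of bias $(1+Y)/2$. ∎

*Proof of Lemma 5.* Let $c_0\ge1$ bound the expected number of uses in Lemma 1(a) for $r=4$ and $a=1$. Put $L=\lceil2c_0D\rceil$, and decompose
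$$\Gamma(x)=\mathbb E_x^\kappa\sum_{t<\min(\tau,L)}g(x_t)+\mathbb E_x^\kappa\big[\mathbf 1\{\tau>L\}\,\Gamma(x_L)\big].$$

The first term lies in $[0,1]$. Summing outputs of the sampler for $g$ along a simulated rollout gives a $3L$-sampler for it. Lemma 1(a) turns this into a $2$-sampler using $O(L^2)$ rollouts, hence $O(D^3)$ operations, in expectation.

For the second term, simulate at most $L$ steps. Return $0$ if the goal is reached, and otherwise invoke the whole procedure recursively at $x_L$. The sum of the two outputs lies in $[-4,4]$. Apply Lemma 1(a) to this sum with $a=1$. This defines the procedure.

To justify the recursion, let $\mathcal A_k$ be the variant in which invocations at depth $k$ are answered, at no cost, by an ideal $2$-sampler for $\Gamma$. Backward induction on the depth shows that every invocation in $\mathcal A_k$ terminates and has the correct mean. In particular, the hypothesis of Lemma 1(a) is met each time it is used.

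By Wald's identity and Markov's inequality, each invocation makes at most
$$c_0\Pr(\tau>L)\le c_0D/L\le1/2$$
direct recursive invocations in expectation. So $\mathcal A_k$ makes at most $2^{-i}$ expected invocations at depth $i\le k$. Its expected cost is at most $cD^3$, uniformly in $k$.

Couple the actual procedure with $\mathcal A_k$ until the first invocation at depth $k$. They agree throughout with probability at least $1-2^{-k}$. Hence the actual procedure terminates almost surely, and its mean is within $4\cdot2^{-k}$ of $\Gamma(x)$ for every $k$.

Its expected cost on the event that depth $k$ is never reached is at most $cD^3$. These events increase to an event of probability one, so monotone convergence gives the cost bound. ∎

*Proof of Theorem 1(d).* We show by induction that $\mathrm{Draw}_n$ is correct on $\mathcal S$ and that $\mathrm{Coin}_n$ is correct at regular pairs. By Lemma 3(iii), an input drawn from any $\kappa_n(\cdot\mid x)$ forms a regular pair with $x$ almost surely. All simulated states lie in $\mathcal S$.

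In step 1, drawing $u\sim\pi^0(\cdot\mid x)$ and returning $C(x,u)/B$ is a $1$-sampler for $g$. Lemma 5 applies by Assumption 3. Since $|A_0|/\lambda_0\le1/20$, both parts of Lemma 1 apply.

Now suppose $\mathrm{Draw}_n$ and $\mathrm{Coin}_n$ are correct.

- Step 2 is rejection sampling for $\kappa_{n+1}$. Its acceptance probability is $Z_n/2\ge1/2$.
- Step 3 is valid because $|1-Z_n|\le1/9$.
- Step 4 is valid by Lemma 3(iii) and (iv), and because $\mathbb E^{\kappa_{n+1}}\tau\le D$.
- In step 5 we have $0\le1-\rho_n\le\theta\le1/10$, $|d_n-Pd_n|\le1/10$ and $h_n\le10/9$. Thus $|y_n|\le2/9$ and $81/110\le m_n\le9/7$, so Lemma 1(b) and (c) apply. The final factory is valid because $h_{n+1}/2\le5/9$.

This proves correctness.

Let $T_n\ge1$ be the supremum of the expected numbers of calls made by $\mathrm{Draw}_n$ and $\mathrm{Coin}_n$ at these arguments. Outside Lemma 5, all sampler ranges and factory parameters are bounded by absolute constants. Wald's identity therefore gives an absolute $c_1$ such that
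$$T_0\le c_1D^3,\qquad T_{n+1}\le\begin{cases}c_1D^3\,T_n&\text{if $H$ divides $n+1$,}\\ c_1T_n&\text{otherwise.}\end{cases}$$
The expected cost of $\mathrm{Draw}_{jH}$ is at most $4T_{jH-1}\le4c_1^{jH}D^{3j}$. ∎

*Proof of Corollary 1.* The accuracy follows from Theorem 1(c). A run lasts at most $D$ steps in expectation, so it makes at most $D(c^HD^3)^j$ expected calls. Since $D\le e^H$, this is at most $(ce^4)^{jH}$. Finally, $jH\le111D\ell\log(4/\alpha)+D$. ∎

### A.3 Proofs of the Lower Bounds

*Proof of Theorem 2.* Put $\gamma=1-1/D$, and let $t$ be the largest integer with $\gamma^t\ge4\alpha$. Since $\log(1/\gamma)\le1/(D-1)$, $\alpha\le1/16$ and $D\ge10$,
$$t\ge(D-1)\log\frac1{4\alpha}-1\ge(D-2)\log\frac1{4\alpha}\ge0.4\,D\log\frac1\alpha. \tag{A.6}$$

The states are an absorbing goal and the finite words over $\{1,\dots,K\}$, encoded as integers. The start state is the empty word. In the *null system*, the disturbance sends the state to the goal with probability $1/D$, and otherwise the input is appended to the word. Every controller has cost $D$.

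For each word $v$ of length $t$, *system $v$* differs in a single transition: the input that would complete $v$ leads to the goal with certainty. All these systems satisfy the assumptions with $B=D$.

Let $F$ be the event that none of the first $t$ disturbances of the actual run is a terminating one, so $\Pr(F)=\gamma^t$. The cost of a controller in system $v$ is
$$D-D\gamma^t\,{\Pr}_v(\text{the first $t$ inputs spell }v\mid F),$$
and the optimum is $D-D\gamma^t$. The accuracy requirement forces this conditional probability to be at least $3/4$.

Couple system $v$ with the null system. The first $t$ inputs agree unless the controller first simulates the altered transition. Thus, with $\Pr_0$ referring to the null system,
$$\tfrac34\le{\Pr}_0(\text{the inputs spell }v\mid F)+{\Pr}_0(\text{the transition completing $v$ is simulated}\mid F).$$
Let $N$ be the expected number of calls in the null system. Summing over $v$ gives $\frac34K^t\le1+N/\gamma^t$. Hence $N\ge\gamma^tK^t/4\ge\alpha K^t$.

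By (A.6) and $0.15\,D\log K\ge1$, we conclude that $N\ge\alpha^{-(D\log K)/4}$. ∎

*Proof of Proposition 1.* For (i) and (ii), use a ladder with states $0,1,2,\dots$, goal $0$ and unit stage costs. State $k\ge1$ moves to $k-1$. At $x_0$, input $u\in\{1,2\}$ leads to a rung drawn from a finitely supported law $P_u$. The safe set consists of $x_0$ and the rungs up to the highest reachable one. Input $u$ costs one plus the mean of $P_u$.

(i) Let $P_u$ be Bernoulli with parameter $q_u\in(0,1)$, and let the nominal policy choose input $1$. Any finite sequence of answers that is possible under one member is possible under all of them. A rule that chooses input $2$ with positive probability on one member therefore does so on every member. It is then worse than the nominal policy whenever $q_2>q_1$.

(ii) We use the contamination argument of Bahadur and Savage [22]. Allow all finitely supported laws. Suppose that on some member the rule chooses one input, say input $1$, with probability above $1/2$. Replace $P_1$ by $(1-s)P_1+s\delta_k$, where $sk$ exceeds the mean of $P_2$. Input $1$ is now strictly worse.

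The rule makes finitely many calls almost surely, so its choice probability tends to the original one as $s\to0$. For small $s$ it still favors input $1$, and it is not harmless.

(iii) Let $(a,b)\in(0,1/2)^2$, and let the step at $x_0$ cost $1$.

- Input $1$ leads to position $0$ of a chain. Position $k$ costs $1+1/k!$. It moves to position $k+1$ with probability $a$, and to the goal otherwise.
- Input $2$ leads to a state of stage cost $2$. It stays there with probability $b$, and moves to the goal otherwise.

Assumptions 1–3 hold with $\epsilon=1$ and $B=5$. The cost of input $1$ minus that of input $2$ is
$$\Delta(a,b)=\frac1{1-a}+e^a-\frac2{1-b}.$$
For each $a\in(0,1/2)$, this changes sign at
$$b(a)=1-\frac2{(1-a)^{-1}+e^a}\in(0,1/2).$$

With a bounded number of calls, the probability $\psi(a,b)$ of choosing input $1$ is a polynomial. Harmlessness means $(\psi-\frac12)\Delta\le0$, so $\psi-\frac12$ vanishes on the curve $b=b(a)$.

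Suppose $\psi-\frac12$ were not identically zero. Substituting $b=1-2/((1-a)^{-1}+z)$ and clearing denominators would give a nonzero polynomial $R(a,z)$ with $R(a,e^a)=0$ on an interval. This is impossible, because the exponential function is transcendental. Hence $\psi\equiv\frac12$. ∎
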